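# Slow Convergence, Stability and Statistical Accuracy: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative estimator can be viewed as a noisy version of a population-level iteration. Ho, Khamaru, Dwivedi, Wainwright, Jordan and Yu determined its statistical accuracy and iteration complexity when the population iteration converges at a polynomial rate and the noise is stable. Their proof is a localization argument over a sequence of epochs. We give a short, self-contained proof that examines one update at a time. Its main ingredient is an explicit Lipschitz function, within a factor of two of the distance to the true parameter, which every population update decreases at the correct rate. The resulting bound holds at every iteration. The same argument covers slowly converging unstable operators and, for the usual noise functions, removes the slack in the exponent of the statistical error.

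## 1 Introduction

Algorithms such as EM and gradient descent compute an estimate by repeatedly applying a data-dependent operator $F_n$. In singular models, the corresponding population operator $F$ typically approaches the true parameter $\theta^\star$ at a polynomial rate, so contraction arguments do not apply.

The main theorem of Ho et al. (2025, Theorem 1) addresses this situation. Suppose that $F$ is non-expansive and converges at rate $t^{-\beta}$, and that $F_n-F$ has size $\varepsilon r^\gamma$ within distance $r$ of $\theta^\star$. Then, up to an arbitrarily small loss in the exponent, the sample iterates reach accuracy $\varepsilon^{\beta/(1+\beta-\gamma\beta)}$ in order $\varepsilon^{-1/(1+\beta-\gamma\beta)}$ steps and retain it afterwards. This paper gives a simpler proof of that theorem.

### 1.1 Population-to-sample analysis by epochs

Ho et al. compare the trajectories $F_n^t(\theta)$ and $F^t(\theta)$. The bound on their distance grows with $t$, so a single comparison gives a sub-optimal rate. Building on Dwivedi et al. (2020a,b), they therefore restart the comparison in successively smaller balls.

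This plan has several components. Two inductions control the trajectories up to a horizon that depends on the radius. Time is divided into epochs, each with two phases whose lengths are tuned and then checked against that horizon. A third induction passes from one epoch to the next, and a fourth keeps the iterates close after the last epoch. We know of no other proof at this level of generality. Later work, such as Ren et al. (2021, Proposition 1), invokes the theorem directly.

### 1.2 Past work on one-step arguments

The analysis is much easier when a single population update makes quantifiable progress. Balakrishnan et al. (2017) treat contractions in this way. Wu and Zhou (2019) use one-step comparisons for slowly converging EM, relying on the explicit update for a two-component Gaussian mixture. The assumptions of Ho et al., however, do not imply that a single update reduces the distance to $\theta^\star$.

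Converse Lyapunov theory suggests a remedy, which is to build a decreasing function from the trajectories themselves. Taking a time-weighted supremum along a trajectory is a classical way to do so (Massera, 1956; Yoshizawa, 1966; Teel and Praly, 2000). It is also classical to deduce robustness from the Lipschitz continuity of such a function, as in Malkin's theorem on total stability. See Kellett (2015) for a survey and Jiang and Wang (2002) for discrete time. We borrow both ideas, but use no theorem from this literature.

### 1.3 Our contributions

We show that, for a suitable constant $h>0$, the function
$$
V(\theta)=\sup_{k\ge 0}\Big\{\|F^k(\theta)-\theta^\star\|+hk\,\|F^k(\theta)-\theta^\star\|^{1+1/\beta}\Big\} \tag{1}
$$
is $2$-Lipschitz, is comparable to $\|\theta-\theta^\star\|$, and decreases by a constant multiple of $V^{1+1/\beta}$ under $F$. These facts reduce the theorem to a scalar recursion and a union bound. The proof needs no epochs, no horizons, and no comparison of $F_n^t$ with $F^t$.

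**Organization.** Section 2 gives a motivating example and the definitions. Section 3 states the general results, Section 4 specializes them to common noise functions, and Section 5 concludes. The whole proof of the main theorem is in Appendix A.1. The remaining appendices concern complementary results.

**Notation.** The parameter set $\Theta$ is a subset of a normed space, and $\mathbb B(r)=\{\theta\in\Theta:\|\theta-\theta^\star\|\le r\}$. We write $F^k$ for the $k$-fold composition of $F$, with $F^0$ the identity. Throughout,
$$
q:=1+\frac1\beta,\qquad \nu:=\frac1{q-\gamma}=\frac{\beta}{1+\beta-\gamma\beta},\qquad \lambda:=\frac\gamma q=\frac{\beta\gamma}{1+\beta}.
$$

## 2 Motivation and problem set-up

### 2.1 A vignette on a cubic map

Let $F(\theta)=\theta-\theta^3$ on $[-\frac12,\frac12]$, whose iterates converge to zero at rate $t^{-1/2}$. If $|F_n(\theta)-F(\theta)|\le\varepsilon|\theta|$, then
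$$
|F_n(\theta)|\le|\theta|-|\theta|^3+\varepsilon|\theta| .
$$
As long as $|\theta|\ge\sqrt{2\varepsilon}$, the noise cancels at most half of the cubic decrease. The sample iterates thus keep the population rate until their error is of order $\sqrt\varepsilon$.

Now consider $F(a,b)=(b,\,a-a^3)$ on the Euclidean disc of radius $\frac12$. This map is non-expansive and converges at the same rate, but $\|F(0,b)\|=\|(0,b)\|$, so the calculation above fails. The function (1) restores it by taking account of progress that occurs in later steps.

### 2.2 Problem set-up

Let $F:\Theta\to\Theta$ have fixed point $\theta^\star$, and let $F_n:\Theta\to\Theta$ be random. The sample iterates are $\theta_n^{t+1}=F_n(\theta_n^t)$. Fix a radius $\rho>0$ and a positive noise function $\varepsilon(n,\delta)$. The following notions are due to Ho et al.

**Definition 1 (Slow convergence).** For $\beta>0$, the operator $F$ is $\mathtt{SLOW}(\beta)$ if
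$$
\|F^k(\theta)-\theta^\star\|\le c_1k^{-\beta}\qquad\text{for all }\theta\in\mathbb B(\rho),\ k\ge1. \tag{2}
$$
Enlarging $c_1$ if necessary, we assume that $c_1\ge\rho$.

**Definition 2 (Stability).** For $\gamma\ge0$, the operator $F_n$ is $\mathtt{STA}(\gamma)$ if there is a constant $c_2>0$ such that, for each $r\in(0,\rho)$ and $\delta\in(0,1)$,
$$
\mathbb P\Big[\sup_{\theta\in\mathbb B(r)}\|F_n(\theta)-F(\theta)\|\le c_2r^\gamma\varepsilon(n,\delta)\Big]\ge1-\delta. \tag{3}
$$

The event in (3) may depend on $r$. Ho et al. also require the supremum to be at most $c_2r$, which we do not need.

**Definition 3 (Instability).** For $\gamma<0$, the operator $F_n$ is $\mathtt{UNS}(\gamma)$ with inner radius $\widetilde\rho_n>0$ if, for each $r\in[\widetilde\rho_n,\rho]$ and $\delta\in(0,1)$,
$$
\mathbb P\Big[\sup_{\theta\in\mathbb B(\rho)\setminus\mathbb B(r)}\|F_n(\theta)-F(\theta)\|\le\varepsilon(n,\delta)\max\{r^\gamma,\rho\}\Big]\ge1-\delta. \tag{4}
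$$

## 3 General convergence results

### 3.1 Results for stable operators

We work under three assumptions.

**(A)** The operator $F$ is $1$-Lipschitz on $\mathbb B(\rho)$ and is $\mathtt{SLOW}(\beta)$.

**(B)** The operator $F_n$ is $\mathtt{STA}(\gamma)$ for some $\gamma\in[0,1/\beta]$.

**(C)** For fixed $\delta\in(0,1)$ and $\alpha\in(0,\nu)$, we have $\varepsilon(n,\delta^*)\le c$, where
$$
\delta^*:=\frac{\delta}{\max\{1,8x\}},\qquad x:=\frac{\log(\nu/\alpha)}{\log(1/\lambda)}\quad(x:=0\text{ if }\gamma=0).
$$
Here $c\in(0,1)$ is a sufficiently small constant depending only on $(\alpha,\beta,\gamma,\rho,c_1,c_2)$.

**Theorem 1.** *Suppose that (A), (B) and (C) hold, and write $\varepsilon=\varepsilon(n,\delta^*)$. There is a constant $c'$, depending only on $(\beta,c_1)$, such that with probability at least $1-\delta$, every initialization $\theta_n^0\in\mathbb B(\rho/2)$ satisfies*
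$$
\|\theta_n^t-\theta^\star\|\le\max\big\{(c'/t)^\beta,\ \varepsilon^{\nu-\alpha}\big\}\qquad\text{for all }t\ge1. \tag{5}
$$
*In particular, on this event,*
$$
\|\theta_n^t-\theta^\star\|\le\varepsilon^{\frac{\beta}{1+\beta-\gamma\beta}-\alpha}\qquad\text{for all }t\ge c'\varepsilon^{-\frac1{1+\beta-\gamma\beta}}\log\frac1\alpha. \tag{6}
$$

See Appendix A.1 for the proof.

**Relation to prior work.** Theorem 1 of Ho et al. is the bound (6) with an extra factor of $2$ on the error. Their constant $c$ also depends on $\alpha$, and for small $\alpha$ ours has the same form $c_0^{1/\alpha}$ (Appendix B.1).

Their tolerance is printed as $\delta/(8x)$, which equals our $\delta^*$ whenever it is at most $\delta$. In the remaining case, the printed value either exceeds $\delta$ or is undefined. Appendix B.2 shows that the printed statement can then fail, which is why we cap the tolerance at $\delta$.

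**Outline of proof.** Lemma 1 shows that $F$ lowers $V$ from a level $s$ to $s-4\eta s^q$, for a constant $\eta>0$. Since $V$ is $2$-Lipschitz, a perturbation of size $\eta s^q$ cancels at most half of this decrease, and Lemma 2 solves the resulting recursion. Finally, the noise $c_2\varepsilon s^\gamma$ lies below $\eta s^q$ once $s$ exceeds a constant multiple of $\varepsilon^\nu$. The parameter $\alpha$ enters only through the union bound that makes this last comparison uniform in $s$.

### 3.2 Results for unstable operators

The same two lemmas apply when the perturbation grows near $\theta^\star$.

**Theorem 2.** *Suppose that (A) holds and that $F_n$ is $\mathtt{UNS}(\gamma)$ with inner radius $\widetilde\rho_n$. Fix $\delta\in(0,1)$ and write $\varepsilon=\varepsilon(n,\delta)$. There is a constant $C$, depending only on $(\beta,\gamma,\rho,c_1)$, such that with probability at least $1-\delta$, every $\theta_n^0\in\mathbb B(\rho/2)$ satisfies*
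$$
\min_{0\le k\le t}\|\theta_n^k-\theta^\star\|\le\max\big\{(c'/t)^\beta,\ C\varepsilon^\nu,\ \widetilde\rho_n\big\}\qquad\text{for all }t\ge1.
$$

See Appendix A.2 for the proof. For $\varepsilon\le1$ and $t\ge\varepsilon^{-1/(1+\beta)}$, the first term is $O(\varepsilon^\nu)$. We thus recover Theorem 2(b) of Ho et al. up to a constant prefactor, which cannot be omitted (Appendix B.3). Their Theorem 2(a), on geometrically convergent operators, already has a one-step proof, and we do not revisit it.

## 4 A concrete result for common noise functions

Theorem 1 places no restriction on how the noise depends on $\delta$. A mild restriction eliminates $\alpha$.

**Corollary 1.** *Suppose that (A) and (B) hold. Fix $\delta\in(0,1)$, write $\varepsilon=\varepsilon(n,\delta)$, and assume that $\varepsilon(n,2^{-j}\delta)\le D^j\varepsilon$ for some $D>1$ and all $j\ge1$. There is a constant $C$, depending only on $(\beta,\gamma,c_1,c_2,D)$, with the following property. If $C\varepsilon^\nu\le\rho/2$, then with probability at least $1-\delta$, every $\theta_n^0\in\mathbb B(\rho/2)$ satisfies*
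$$
\|\theta_n^t-\theta^\star\|\le\max\big\{(c'/t)^\beta,\ C\varepsilon^\nu\big\}\qquad\text{for all }t\ge1.
$$

See Appendix C for the proof. For example, the noise function $\sqrt{(d+\log(1/\delta))/n}$, with $d\ge1$, satisfies the hypothesis with $D=\sqrt2$. When $\beta=\frac12$, $\gamma=1$ and $\delta$ is fixed, the error is then $O((d/n)^{1/4})$ after $O(\sqrt{n/d})$ iterations.

## 5 Discussion

For a non-expansive operator, a polynomial convergence rate can be converted into a one-step decrease at the cost of constant factors. After this conversion, the statistical radius is the scale at which the noise matches the decrease.

The proof of (5) uses only $0\le\gamma<1+1/\beta$, so that bound extends beyond the range in (B). Non-expansiveness plays a more substantial role, since it makes $V$ Lipschitz. Accelerated and quasi-Newton methods need not have this property, and would require a different construction.

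## Appendix A. Proofs of main results

By translation, we take $\theta^\star=0$. Define
$$
h:=\frac1{q\,c_1^{1/\beta}},\qquad \eta:=\frac{h}{4\cdot3^q},\qquad c':=\frac\beta{2\eta},\qquad R:=\Big(1+\frac1q\Big)\frac\rho2<\rho .
$$

### A.1 Proof of Theorem 1

#### A.1.1 One population update

Since $F$ is $1$-Lipschitz and fixes $0$, it maps $\mathbb B(\rho)$ into itself, and each $F^k$ is $1$-Lipschitz there. For $\theta\in\mathbb B(\rho)$, write the function (1) as
$$
V(\theta)=\sup_{k\ge0}g_k\big(\|F^k(\theta)\|\big),\qquad g_k(u):=u+hku^q .
$$

**Lemma 1.** *Under Assumption (A), the following hold on $\mathbb B(\rho)$.*

*(a) The function $V$ is $2$-Lipschitz, and $\|\theta\|\le V(\theta)\le(1+1/q)\|\theta\|$.*

*(b) If $V(\theta)\le s\le\rho$, then $V(F(\theta))\le s-4\eta s^q$.*

*Proof.* (a) Condition (2) says that $\|F^k(\theta)\|$ lies in the interval $\{u\ge0: qhku^{q-1}\le1\}$. On this interval,
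$$
g_k(u)\le(1+1/q)u\qquad\text{and}\qquad 1\le g_k'(u)\le2. \tag{7}
$$
The first inequality gives the upper bound on $V$, and the term $k=0$ gives the lower bound. The second shows that $V$ is a supremum of $2$-Lipschitz functions, and hence is $2$-Lipschitz.

(b) Fix $k\ge0$ and let $u=\|F^k(F(\theta))\|=\|F^{k+1}(\theta)\|$. If $u\ge s/3$, then
$$
g_k(u)=g_{k+1}(u)-hu^q\le V(\theta)-hu^q\le s-h(s/3)^q .
$$
If $u<s/3$, then (7) gives
$$
g_k(u)\le2u\le s-s/3\le s-h(s/3)^q,
$$
where the last step uses $h(s/3)^{q-1}\le1$, a consequence of $s\le\rho\le c_1$. Now take the supremum over $k$, and note that $h(s/3)^q=4\eta s^q$. ∎

#### A.1.2 One perturbed update

For a map $G:\Theta\to\Theta$, let $\omega_G(s):=\sup_{\theta\in\mathbb B(s)}\|G(\theta)-F(\theta)\|$. This quantity is non-decreasing in $s$.

**Lemma 2.** *Suppose that (A) holds, that $0<r\le R$, and that*
$$
\omega_G(s)\le\eta s^q\qquad\text{for all }s\in[r,R]. \tag{8}
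$$
*Then $\|G^t(\theta^0)\|\le\max\{(c'/t)^\beta,\,r\}$ for all $\theta^0\in\mathbb B(\rho/2)$ and $t\ge1$.*

*Proof.* Let $V(\theta)\le s$ with $s\in[r,R]$. Then $\theta\in\mathbb B(s)$, so $\|G(\theta)-F(\theta)\|\le\eta s^q$. By Lemma 1, we have $\|G(\theta)\|\le V(F(\theta))+\eta s^q\le s$. Hence $V(G(\theta))$ is defined, and
$$
V(G(\theta))\le V(F(\theta))+2\eta s^q\le s-2\eta s^q. \tag{9}
$$

Set $v_t=V(G^t(\theta^0))$. Lemma 1(a) gives $v_0\le R$. Applying (9) successively with $s=\max\{v_t,r\}$ shows that every $v_t$ is defined and that $\max\{v_t,r\}$ is non-increasing.

If $v_t\le r$, the claim holds at time $t$. Otherwise $v_0,\dots,v_t$ all exceed $r$, and (9) gives $v_j-v_{j+1}\ge2\eta v_j^q$ for $j<t$. By convexity of $v\mapsto v^{-1/\beta}$,
$$
v_{j+1}^{-1/\beta}-v_j^{-1/\beta}\ \ge\ \frac{v_j-v_{j+1}}{\beta v_j^{q}}\ \ge\ \frac{2\eta}\beta=\frac1{c'} .
$$
Summing over $j<t$ yields $\|G^t(\theta^0)\|\le v_t\le(c'/t)^\beta$. ∎

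The last calculation is the standard treatment of such recursions in optimization; see, for example, Polyak (1987).

#### A.1.3 The union bound

It remains to verify (8) for $G=F_n$. Let $\varepsilon_0:=\eta R^{q-\gamma}/c_2$, and take $c\le\varepsilon_0$ in (C). Consider the non-increasing radii
$$
r_0:=R,\qquad r_\ell:=R\,(\varepsilon/\varepsilon_0)^{\nu(1-\lambda^\ell)}\quad(\ell\ge1).
$$
The exponents are those of Ho et al., used here only to choose where (3) is applied. Since $1+\gamma\nu=q\nu$ and $\gamma=q\lambda$, the radii satisfy
$$
c_2\varepsilon r_\ell^\gamma=\eta r_{\ell+1}^q .
$$

Let $L:=\lfloor\max\{1,8x\}\rfloor$, so that $L\delta^*\le\delta$. Apply (3) with tolerance $\delta^*$ at $r_0,\dots,r_{L-1}$. With probability at least $1-\delta$, we obtain
$$
\omega_{F_n}(s)\le\omega_{F_n}(r_\ell)\le\eta r_{\ell+1}^q\le\eta s^q\qquad\text{for all }\ell<L\text{ and }s\in[r_{\ell+1},r_\ell].
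$$
On this event, (8) holds with $r=r_L$.

Since $8x<L+1\le2L$, we have $L>x$, and therefore $\nu\lambda^L<\alpha$. Also $\alpha<\nu\le1$, so $\log(1/\alpha)>0$. For sufficiently small $c$, it follows that
$$
r_L=R(\varepsilon/\varepsilon_0)^{\nu-\nu\lambda^L}\le\varepsilon^{\nu-\alpha}\qquad\text{and}\qquad\varepsilon^{\alpha/\beta}\le\log(1/\alpha). \tag{10}
$$
The first inequality and Lemma 2 prove (5). By the second, every $t$ in (6) satisfies $t\ge c'\varepsilon^{-(\nu-\alpha)/\beta}$, that is, $(c'/t)^\beta\le\varepsilon^{\nu-\alpha}$. This proves (6) and completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

Let $M=\max\{1,\rho^{1-\gamma}\}$, $C=(M/\eta)^\nu$ and $r=\max\{C\varepsilon^\nu,\widetilde\rho_n\}$. If $r\ge\rho/2$, the term $k=0$ proves the claim. Otherwise, (4) shows that with probability at least $1-\delta$,
$$
\|F_n(\theta)-F(\theta)\|\le M\varepsilon r^\gamma\le\eta r^q\qquad\text{on }\mathbb B(\rho)\setminus\mathbb B(r).
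$$
Let $G$ equal $F$ on $\mathbb B(r)$ and $F_n$ elsewhere. Then $G$ satisfies (8). Either some $\theta_n^k$ with $k\le t$ lies in $\mathbb B(r)$, or $\theta_n^t=G^t(\theta_n^0)$ and Lemma 2 applies. ∎

## Appendix B. Remarks on the constants

This appendix supports the comparisons in Section 3. It is not needed for the proofs above.

### B.1 The sample size condition

Since $x<L/4$ and $L\ge1$, we have $L-x\ge\frac34$, so that $\nu\lambda^L\le\alpha\lambda^{3/4}$. For $\varepsilon\le1$, this gives
$$
r_L\le R\max\{1,\varepsilon_0^{-\nu}\}\,(\varepsilon^\alpha)^{1-\lambda^{3/4}}\,\varepsilon^{\nu-\alpha}.
$$
Thus both $\varepsilon\le\varepsilon_0$ and the first inequality in (10) hold when $\varepsilon^\alpha\le c_0$, for some $c_0\in(0,1)$ independent of $\alpha$. The second inequality in (10) is automatic for $\alpha\le1/e$. In that range, we may therefore take $c=c_0^{1/\alpha}$.

### B.2 The cap on the tolerance

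Take $\Theta=\mathbb R$, $\rho=\frac12$ and $F(\theta)=\theta-\theta^3$, with $\beta=\frac12$ and $\gamma=1$. Choose $\alpha$ and $p$ such that $\delta<p<\delta/(8x)<1$. Let $F_n(\theta)=F(\theta)+Z\theta/n$, where $Z$ is Bernoulli with mean $p$.

Condition (3) holds with $c_2=1$, as does the additional bound by $c_2r$, for the noise function
$$
\varepsilon(n,\tau)=\begin{cases}1/(n\tau),&\tau<p,\\ e^{-n}/\tau,&\tau\ge p.\end{cases}
$$
With probability $p>\delta$, the iterates started at $n^{-1/2}$ remain there forever. With the uncapped tolerance $\delta/(8x)$, the bound (6) would instead assert an error exponentially small in $n$.

### B.3 The prefactor in the unstable case

Take $\rho=1$ and $F(\theta)=\theta-a\theta^3$ with $0<a\le\frac13$. For a small deterministic noise level $\varepsilon$, let $F_n(\theta)=F(\theta)+\varepsilon/\theta$ for $\theta\ne0$. Here $\beta=\frac12$, $\gamma=-1$ and $\nu=\frac14$, and the inner radius can be arbitrarily small. The point $a^{-1/4}\varepsilon^\nu$ is fixed by $F_n$, so the prefactor of $\varepsilon^\nu$ must depend on $F$.

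## Appendix C. Proof of Corollary 1

Let $C=(c_2D^{\nu q}/\eta)^\nu$, $r=C\varepsilon^\nu$ and $s_j=D^{j\nu}r$. For each $j\ge1$, apply (3) at radius $\min\{s_j,R\}$ with tolerance $2^{-j}\delta$. These bounds hold simultaneously with probability at least $1-\delta$.

Given $s\in[r,R]$, choose $j\ge1$ with $s_{j-1}\le s\le s_j$. Since $D^j=(s_j/r)^{q-\gamma}$ and $r^{q-\gamma}=c_2D^{\nu q}\varepsilon/\eta$, we have
$$
\omega_{F_n}(s)\le c_2D^j\varepsilon s_j^\gamma=\eta D^{-\nu q}s_j^q=\eta s_{j-1}^q\le\eta s^q .
$$
Lemma 2 now gives the claim. ∎

## References

S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1):77–120, 2017.

R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 48(6), 2020a.

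R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. In *AISTATS*, 2020b. arXiv:1902.00194.

N. Ho, K. Khamaru, R. Dwivedi, M. J. Wainwright, M. I. Jordan and B. Yu. Instability, computational efficiency and statistical accuracy. *Journal of Machine Learning Research*, 26(65):1–68, 2025. Our comparisons refer to the text of arXiv:2005.11411.

Z.-P. Jiang and Y. Wang. A converse Lyapunov theorem for discrete-time systems with disturbances. *Systems & Control Letters*, 45:49–58, 2002.

C. M. Kellett. Classical converse theorems in Lyapunov's second method. arXiv:1502.04809, 2015.

J. L. Massera. Contributions to stability theory. *Annals of Mathematics*, 64:182–206, 1956.

B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

T. Ren, F. Cui, A. Atsidakou, S. Sanghavi and N. Ho. Towards statistical and computational complexities of Polyak step size gradient descent. arXiv:2110.07810, 2021.

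A. R. Teel and L. Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. *ESAIM: Control, Optimisation and Calculus of Variations*, 5:313–367, 2000.

Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935, 2019.

T. Yoshizawa. *Stability Theory by Liapunov's Second Method*. Mathematical Society of Japan, 1966.
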